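# Optimal Disclosure and Near-Optimal Scheduling in On-Off Systems with Strategic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One server alternates among $n$ fluid queues, and arriving customers decide whether to join. We ask how a planner who earns a reward per served customer should jointly choose the schedule and what customers are told. We assume that each queue's arrival rate is below its service rate, that outcomes are periodic, and that customers learn the state only from the planner.

For a *cyclic* service order, we allow arbitrary privately known waiting costs. Although messages change the congestion they describe, the disclosure problem is exactly equivalent to a static Bayesian persuasion problem. The best equilibrium reward is the value of a concave program in $2n+1$ variables. With linear waiting costs and log-concave patience, it is optimal to announce long waits and pool short ones. With convex waiting costs, withholding information gains at most a factor of two, and this is tight.

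For an *unrestricted* service order, we give a polynomial-time approximation scheme, under either optimal or full disclosure. It assumes that the customers of each queue share one linear utility and that switchover times are positive and depend only on the queue being left. It needs no bound on the ratios between the parameters.

## 1. Introduction

A make-to-order plant runs one product line at a time, and a signalized junction releases one approach at a time. Customers who expect a long wait go elsewhere. The operator controls when each queue is served. It often also controls what an arriving customer learns, for example through a lead-time quote.

Sun, Liu and Yan (2025) introduced a fluid model of such on-off systems. In their model, customers see the state, all customers of a queue have the same patience, and the server visits every queue once per cycle. They characterize the equilibrium, optimize the on and off durations, and leave optimal disclosure as an open question.

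The obstacle is feedback. In classical persuasion, the sender splits a given prior into posteriors. In a queue, messages determine who joins, and joining determines the distribution of waiting times. Here that distribution also depends on a schedule that all queues share.

Our first result removes this feedback. Weight each instant by one minus the rate at which work joins the queue. Under this weighting, each off period contributes a *uniform* distribution of waiting times, however customers behave. The weight can be taken to depend only on the message, so it changes no posterior. The planner therefore faces a static persuasion problem in which a message that attracts a fraction $p$ of customers is worth
$$\frac{\rho p}{1-\rho p},$$
where $\rho$ is the ratio of arrival rate to service rate (Theorem 1). This holds for any distribution of privately known utilities.

For cyclic service, the equivalence has three consequences.

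1. Varying the durations between cycles never helps, and the joint problem is a concave program (Theorem 2).
2. With linear costs, we characterize when full disclosure is optimal for continuously distributed patience. For log-concave or common patience, the optimal policy has a single cutoff (Theorem 3).
3. With convex costs, full disclosure earns at least half of the optimum (Theorem 4).

Our second result lets the server visit the queues in any order. A visit to one queue may then be negligible for a second queue and outlast the patience of a third, and the number of relevant time scales is unbounded. When each queue has one linear utility and switchover times are positive, we approximate the optimum within a factor $1-\varepsilon$ in polynomial time for every fixed $\varepsilon$ (Theorem 5). The result also holds under full disclosure, which is the model of Sun et al. without the cyclic restriction.

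**Organization of the Paper.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats cyclic service and Section 5 treats unrestricted service. Section 6 concludes. Proofs are in Appendices A and B.

## 2. Related Work

The study of strategic joining begins with Naor (1969), and the comparison of observable and unobservable queues with Hassin (1986). Our model extends that of Sun et al. (2025).

*Information Design in Queues.* Lingenbrink and Iyer (2019) show that a threshold signal is optimal in a Markovian queue with identical customers. Anunrojwong, Iyer and Manshadi (2020) study users with different needs, and Anunrojwong, Iyer and Lingenbrink (2022) study risk-conscious users. The server is always available in these models. Griesbach et al. (2023) study signals about exogenous travel times in parallel fluid queues.

Our static problem is that of Kamenica and Gentzkow (2011). Censorship is known to be optimal for S-shaped payoffs (Kolotilin 2018; Kolotilin, Mylovanov and Zapechelnyuk 2022), and we verify it with the price functions of Dworczak and Martini (2019). Lemma 1 is a level-crossing identity in the spirit of Brill and Posner (1977), and it resembles the vacation decomposition of Fuhrmann and Cooper (1985). To our knowledge, the reduction to static persuasion is new.

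*Periodic Scheduling.* With instantaneous service, unit switchover times and full disclosure, serving every customer is the pinwheel problem of Holte et al. (1989). Kleinberg and Mishra (2026) prove that problem NP-hard and give an approximation scheme for it. Approximation schemes are also known for data broadcast (Kenyon, Schabanel and Young 2000) and recharging bandits (Kleinberg and Immorlica 2018).

These schemes concern tasks of equal length. We borrow the idea of enumerating patterns for frequent tasks and randomizing the rest, together with the shifting technique of Hochbaum and Maass (1985). The additional ingredient is a recursion of bounded depth that handles visits of arbitrarily different lengths.

## 3. Model and Preliminaries

There are $n\ge2$ first-come-first-served fluid queues. Queue $i$ has arrival rate $\lambda_i>0$, service rate $\mu_i>\lambda_i$ and reward $r_i>0$ per served customer. Put $\rho_i=\lambda_i/\mu_i$.

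A *visit* to queue $i$ consists of an on duration, possibly zero, followed by a switchover time $\tau_i\ge0$, where $1^\top\tau>0$. A *schedule* repeats a finite sequence of visits. It is *cyclic* if it runs through $1,\dots,n$ repeatedly, with durations that may differ between cycles. A *timetable* is a cyclic schedule whose period is one cycle. Its on and off durations are $L_i$ and $\bar L_i=1^\top\tau+\sum_{j\ne i}L_j$.

Let $S_i(t)$ be the cumulative on time of queue $i$. Let $q_i(t)$ and $a_i(t)\le\rho_i$ be its length and joining rate, both divided by $\mu_i$. Then $q_i'=a_i-S_i'$ almost everywhere, except that $q_i'=0$ when the queue is on and empty. A customer who joins at time $t$ waits
$$W_i(t)=\inf\{w\ge0:\ S_i(t+w)-S_i(t)>q_i(t)\}.$$
For timetables, this is the waiting time used by Sun et al. Nobody joins a queue that is never on.

Each customer privately knows her utility $u(w)$ of joining and waiting $w$, drawn from a distribution specific to her queue. Every $u$ is continuous and strictly decreasing, with a zero $\theta\in(0,\infty)$, called her *patience*. Balking gives zero, and there is no reneging. For a belief $\pi$ about the wait, put
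$$\underline p_i(\pi)=\Pr\Big(\int u\,d\pi>0\Big),\qquad \bar p_i(\pi)=\Pr\Big(\int u\,d\pi\ge0\Big).$$

The planner commits to a schedule and a *disclosure policy*. A customer arriving at time $t$ receives a message $s$ drawn from a kernel $\sigma_i(ds\mid t)$ on a standard Borel space. She regards her arrival time as uniform over the period and observes only $s$. *Full disclosure* means $s=W_i(t)$.

**Definition 1 (Equilibrium Outcome).** An equilibrium outcome consists of a schedule, disclosure policies and queue trajectories with a common period, together with joining fractions $p_i(s)$, such that

1. $a_i(t)=\rho_i\int p_i(s)\,\sigma_i(ds\mid t)$;
2. $\underline p_i(\pi_s)\le p_i(s)\le\bar p_i(\pi_s)$ for almost every message $s$, where $\pi_s$ is the conditional law of $W_i(t)$ given $s$.

The period may be arbitrarily long. A state-dependent rule that produces a periodic trajectory is covered, because its decisions along that trajectory are functions of time.

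The *busy time* $B_i$ is the integral of $a_i$ over a period. The *reward* is $\sum_i r_i\mu_iB_i$ divided by the period. As is usual in persuasion, the planner may select among equilibria. We drop the index $i$ when discussing one queue.

## 4. Cyclic Service

### 4.1 Equilibrium Analysis

Write $\delta_x$ for a unit mass at $x$ and $\mathrm{Leb}[x,y]$ for Lebesgue measure on $[x,y]$. Our first lemma holds for every schedule and does not use incentives.

**Lemma 1 (Weighted Waiting Times).** Suppose that in one period a queue has total on time $L>0$, busy time $B$, and off periods of lengths $\bar L^1,\dots,\bar L^m$. Then there are $w^1,\dots,w^m\ge0$ such that the image of $(1-a(t))\,dt$ under $W$ is
$$(L-B)\,\delta_0+\sum_{j=1}^m\mathrm{Leb}[w^j,\,w^j+\bar L^j].$$

The wait jumps up once for each off period and then falls at speed $1-a(t)$. Joining slows this descent, and the weight cancels that effect exactly.

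Let $\nu$ be a finite measure with bounded support in $[0,\infty)$. A *static outcome* on $\nu$ consists of a kernel $\sigma(ds\mid x)$ and fractions $p(s)\in[\underline p(\pi_s),\bar p(\pi_s)]$, where $\pi_s$ is the posterior under the prior proportional to $\nu$. Its *value* is
$$\iint\varphi(p(s))\,\sigma(ds\mid x)\,\nu(dx),\qquad \varphi(p)=\frac{\rho p}{1-\rho p}.$$

**Theorem 1 (Equivalence with Static Persuasion).** Fix durations $L,\bar L>0$. For $I,w\ge0$ with $Iw=0$, let $\nu_{I,w}=I\delta_0+\mathrm{Leb}[w,w+\bar L]$.

1. Every equilibrium outcome of period $L+\bar L$ gives a static outcome on some $\nu_{I,w}$ with the same posteriors and joining fractions. Its value is the busy time, which equals $L-I$.
2. Conversely, every static outcome on $\nu_{I,w}$ of value $L-I$ gives an equilibrium outcome with busy time $L-I$. The joining fractions are the same, as are the posteriors at messages after which someone joins.

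The number $I$ is unused on time, and $w>0$ means that the queue is never cleared. Congestion enters only through the convex function $\varphi$ and the single requirement that the value equal $L-I$.

### 4.2 Optimal Durations

Let $V(\nu)$ be the supremum of the values of static outcomes on $\nu$. Put
$$v(I,\bar L)=V\big(I\delta_0+\mathrm{Leb}[0,\bar L]\big),\qquad v^F(I,\bar L)=I\varphi(1)+\int_0^{\bar L}\varphi(\bar p(\delta_x))\,dx .$$
The second quantity is the value of full disclosure.

**Lemma 2.** The supremum $V(\nu)$ is attained. If $\nu'[0,x]\ge\nu[0,x]$ for all $x$, then $V(\nu')\ge V(\nu)$. The function $v$ is concave and nondecreasing, and it is continuous in $I$.

Hence each of the equations
$$B^*=\min\{L,\ v(L-B^*,\bar L)\},\qquad B^F=\min\{L,\ v^F(L-B^F,\bar L)\}\tag{1}$$
has a unique solution in $[0,L]$.

**Theorem 2 (Joint Optimum).**

1. Under a timetable, the largest equilibrium busy time per cycle is $B^*$. Full disclosure has an equilibrium outcome whose period is one cycle, and every such outcome has busy time $B^F$.
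2. Take any equilibrium outcome with a cyclic schedule. The timetable with the same average durations, under optimal disclosure, has at least the same throughput at every queue.
3. The supremum of the reward over all cyclic schedules and disclosure policies is the value of the concave program
$$
\begin{aligned}
\sup_{b,y\in\mathbb R^n_+,\ g>0}\quad&\sum_i r_i\mu_ib_i\\
\text{s.t.}\quad&b_i\le g\,v_i\Big(\frac{y_i}{g},\frac{1-b_i-y_i}{g}\Big)\quad\text{for all }i,\\
&\sum_i(b_i+y_i)+g\,1^\top\tau=1 .
\end{aligned}\tag{P}
$$
The timetable $L_i=(b_i+y_i)/g$ earns at least the objective value of the feasible point $(b,y,g)$.

### 4.3 Optimal Disclosure

Let $\bar F(x)=\Pr(\theta\ge x)$. A *cutoff policy* sends one common message when the wait is at most $c$ and announces the wait otherwise.

**Theorem 3 (Structure of Optimal Disclosure).** Suppose that $u(w)=\theta-w$, with $\theta$ privately known.

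1. If $\bar F$ is continuous, full disclosure is optimal for all durations $L,\bar L>0$ if and only if $1/(1-\rho\bar F)$ is convex on $[0,\infty)$.
2. If $\theta$ has a log-concave density or is constant, then for all durations some cutoff policy is optimal.

For instance, withholding information is useless when patience has a nonincreasing density on $[0,\infty)$. With common patience, the optimum has a closed form.

**Corollary 1 (Square-Root Law).** If all customers of a queue have utility $\theta-w$, the largest number served per cycle is
$$\min\{\mu L,\ \lambda(L+\bar L),\ \lambda(L+\hat\theta(L))\},$$
where
$$\hat\theta(L)=(1-\rho)\theta+\sqrt{(1-\rho)^2\theta^2+2(1-\rho)\theta L}.$$

Under full disclosure, the same formula holds with $\theta$ in place of $\hat\theta(L)$; this is equivalent to Corollary 1 of Sun et al. Staying at an empty queue now has an extra benefit. It creates customers with zero wait, whom the planner can pool with customers who wait longer than $\theta$.

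Sun et al. show that an optimal exhaustive policy needs to stay beyond clearance at no more than one queue. This property fails under optimal disclosure.

**Example 1.** Take two identical queues as in Corollary 1, with $1^\top\tau>4\theta$. Let $f(L)=\min\{L(1-\rho)/\rho,\hat\theta(L)\}$. This function is concave, and strictly concave where it exceeds $2\theta$. Total throughput is at most
$$\lambda\Big(1+\frac{f(L_1)+f(L_2)-1^\top\tau}{1^\top\tau+L_1+L_2}\Big).$$
Equality holds when $L_1=L_2$, because $\hat\theta(L)\le2\theta+L$. Since $f$ grows like $\sqrt L$, the maximum is attained and exceeds $\lambda$. Every maximizer therefore has $L_1=L_2$ and $f(L_1)>2\theta$, so the server stays beyond clearance at *both* queues.

**Theorem 4 (Value of Withholding Information).** Suppose that all utilities are concave in the wait. Then $B^*\le2B^F$ for every queue and timetable. Consequently, the best cyclic reward under optimal disclosure is at most twice the best cyclic reward under full disclosure. The factor two is tight, even for two identical queues with a common linear utility.

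## 5. Unrestricted Service

We now allow every schedule. In this section, all customers of queue $i$ have utility $\theta_i-w$, all $\tau_i$ are positive, and the data are rational. We consider two regimes: full disclosure, and disclosure chosen by the planner. Let $\mathrm{OPT}$ be the supremum of the equilibrium reward in the regime at hand. Under full disclosure only $\theta_i$ matters, so linearity is no restriction there.

### 5.1 Equilibrium Analysis

An *assignment* for queue $i$ is a periodic measure on pairs $(t,t')$ of arrival and service times. The waits $t'-t$ must be nonnegative and bounded, and the marginals must be at most $\lambda_i\,dt$ and $\mu_i\,dS_i$. Let $m_i$ and $w_i$ be its mass and its total wait per unit time.

**Lemma 3 (Incentives as Assignment Constraints).**

1. $\mathrm{OPT}$ is the supremum of $\sum_ir_im_i$ over schedules and assignments, subject to one condition per queue. Under full disclosure, every wait is at most $\theta_i$. Under optimal disclosure, $w_i\le\theta_im_i$.
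2. Let $\beta\in(0,1]$. Any assignment can be replaced, on the same schedule, by one of mass $\beta m_i$ whose mean and maximum waits are at most $\beta$ times the original ones.

Under optimal disclosure, the planner recommends joining or balking. An occasional long pause in service makes the advice to balk credible at arbitrarily small cost.

### 5.2 An Approximation Scheme

**Theorem 5 (Approximation Scheme).** Fix $\varepsilon>0$ and either regime. A deterministic algorithm, polynomial in the binary length of the input, returns a number $R$ with
$$(1-\varepsilon)\,\mathrm{OPT}\le R\le\mathrm{OPT}.$$
It also returns a description of a distribution over finite sequences of visits. Concatenate $M$ independent samples, append a pause in the optimal-disclosure regime, and repeat. Almost surely as $M\to\infty$, this schedule supports an equilibrium outcome with reward at least $R-o(1)$.

The output is implicit, since a sample may contain exponentially many visits. The degree of the polynomial grows very quickly with $1/\varepsilon$, so the scheme is not a practical method.

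The idea is as follows. Each queue has two time scales, the length of its visits and the patience of its customers. Scan a near-optimal schedule from long visits to short ones. While the visits seen so far occupy only a small fraction $\eta$ of the time, they can be placed at random with few collisions, however many scales they span.

At the scale where the occupied fraction reaches $\eta$, we enumerate patterns exactly and recurse into the time left free. Each recursion leaves at most a fraction $1-\eta$ of the time, so bounded depth suffices. Short visits to patient queues are passed down the recursion as requests for space.

**Algorithm 1.**

1. Construct a bounded number of short service plans for each queue (Appendix B.2).
2. Enumerate the recursion trees and solve one linear program for each (Appendix B.3).
3. Return the best solution with the sampling procedure of Appendix B.5.

## 6. Closing Remarks

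Under cyclic service, a change of measure turns disclosure in an on-off system into static persuasion, even when waiting costs are private. With one linear utility per queue and positive switchover times, the service order can also be optimized to any fixed accuracy in polynomial time.

Our results concern periodic fluid outcomes and the planner's preferred equilibrium. We do not know whether Theorem 5 extends to private patience. Its proof reorders customers within a queue, which is harmless only when they are alike.

## Appendix A. Proofs in Section 4

**Proof of Lemma 1.** Let $E$ be the set of times at which the queue is on and empty, and put $Y=S+q$. Almost everywhere, $Y'=1$ on $E$ and $Y'=a$ elsewhere. Thus $Y$ is continuous and nondecreasing, and it gains $L$ per period. In particular, $\int_E(1-a)\,dt=L-B$.

We have $W(t)=S^{-1}(Y(t))-t$, where $S^{-1}$ is the right-continuous inverse. This inverse has slope one and one jump of size $\bar L^j$ for each off period. Hence $W$ jumps once per off period, from some $w^j\ge0$ to $w^j+\bar L^j$. Between jumps it is Lipschitz. Almost everywhere, $W=0$ on $E$ and $W'=-(1-a)$ elsewhere.

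Let $h$ be continuous. A primitive of $h$, evaluated at $W(t)$, has zero net change over a period. Therefore
$$\int_{E^c}h(W)(1-a)\,dt=\sum_j\int_{w^j}^{w^j+\bar L^j}h(x)\,dx .$$
The set $E$ contributes $(L-B)h(0)$. ∎

**Proof of Theorem 1.** (1) On one period, consider the measure $(1-\rho p(s))\,\sigma(ds\mid t)\,dt$. Its time marginal is $(1-a(t))\,dt$. By Lemma 1, its wait marginal is $I\delta_0+\mathrm{Leb}[w,w+\bar L]$ with $I=L-B$. The wait is nonincreasing between jumps, so $w=\inf W$. Thus $I>0$ forces $w=0$.

The density $1-\rho p(s)$ is positive and depends only on $s$, so the law of the wait given $s$ is unchanged. Disintegrating with respect to the wait gives a static outcome. Its value is $\iint\rho p(s)\,\sigma(ds\mid t)\,dt=B$.

(2) Define
$$h(x)=\int\frac{\sigma(ds\mid x)}{1-\rho p(s)},\qquad\tilde\sigma(ds\mid x)=\frac{\sigma(ds\mid x)}{(1-\rho p(s))\,h(x)}.$$
Let $X(t)$ descend from $w+\bar L$ to $w$, spending time $h(x)\,dx$ at level $x$. If $I>0$, let it then rest at zero for time $Ih(0)$. Since $1/(1-\rho p)=1+\varphi(p)$, the total time is
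$$\int h\,d\nu_{I,w}=I+\bar L+(L-I)=L+\bar L .$$
Extend $X$ periodically and send messages according to $\tilde\sigma(\cdot\mid X(t))$. The joining fractions $p$ give $a(t)=1-1/h(X(t))$. The joint measure of $(X,s)$ is $\nu_{I,w}(dx)\,\sigma(ds\mid x)/(1-\rho p(s))$, so the law of $X$ given $s$ is $\pi_s$.

It remains to identify $X$ with the wait. In the first period, $t+X(t)$ rises from $w+\bar L$ to $w+\bar L+L$. Its slope is $a(t)$ during the descent and one during the rest. Place the on period at $[w+\bar L,w+\bar L+L)$, and set
$$q(t)=S(t+X(t))-S(t).$$
This function is nonnegative, continuous and periodic. It satisfies $q'=a-S'$ during the descent, and the queue is on and empty during the rest. So $q$ obeys the queueing dynamics.

We have $W=X$ unless $t+X(t)$ has already reached the end of the on period. At almost every such time $a=0$, and the true wait is $X+\bar L$. This only worsens the posteriors of messages with $p(s)=0$, so balking remains optimal after them. ∎

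**Proof of Lemma 2.** We may take $p=\bar p$. A static outcome is then a finite measure on posteriors with barycenter $\nu$. On a compact interval of waits, such measures of bounded mass form a weakly compact set. Each $u$ is continuous, so $\bar p$ is upper semicontinuous by Fatou's lemma. Hence the supremum is attained, and $V$ is upper semicontinuous on measures supported in that interval.

The function $V$ is positively homogeneous. It is superadditive, because two outcomes can use disjoint sets of messages. Thus it is concave.

Suppose that $\nu'[0,x]\ge\nu[0,x]$ for all $x$. The quantile coupling moves the mass of $\nu$ downward onto a submeasure of $\nu'$. Let each unit of mass keep its message. Every posterior decreases stochastically, so $\bar p$ does not decrease. Giving the remaining mass a new message proves $V(\nu')\ge V(\nu)$.

The prior defining $v$ has distribution function $I+\min\{x,\bar L\}$, which is concave and nondecreasing in $(I,\bar L)$. The preceding two paragraphs therefore show that $v$ is concave and nondecreasing. Concavity gives continuity at $I>0$. Monotonicity and upper semicontinuity give it at $I=0$. ∎

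**Proof of Theorem 2.** Consider an outcome with $m$ cycles per period. Let $L,\bar L,B$ be its averages per cycle, and assume $L>0$, since otherwise $B=0$. There are at most $m$ off periods, so the measure $\nu$ of Lemma 1 satisfies
$$\nu[0,x]\le m\big(L-B+\min\{x,\bar L\}\big).$$
The reweighting in the proof of Theorem 1 gives $mB\le V(\nu)$. Lemma 2 then gives $B\le\min\{L,v(L-B,\bar L)\}$, which is equivalent to $B\le B^*$.

Next consider full disclosure with a period of one cycle. Tie-breaking does not affect the static value, because $\underline p(\delta_x)=\bar p(\delta_x)$ except at countably many $x>0$. By Theorem 1, either $I>0$ and $L=I+v^F(I,\bar L)$, or $I=0$ and
$$L=\int_w^{w+\bar L}\varphi(\bar p(\delta_x))\,dx .$$
The first equation has a solution, necessarily unique, exactly when $L>v^F(0,\bar L)$. The second has a solution exactly when $L\le v^F(0,\bar L)$, since its right side decreases continuously to zero in $w$. In both cases an outcome exists and has busy time $B^F$.

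We now attain $B^*$. If $v(0,\bar L)\le L$, then $B^*=v(L-B^*,\bar L)$, and we apply Theorem 1 to an optimal static outcome. If $L\le v^F(0,\bar L)$, full disclosure gives $B=L$. In the remaining case, mix full disclosure with an optimal static outcome on $\nu_{0,0}$, using disjoint messages, so that the value is exactly $L$. This proves parts 1 and 2.

For part 3, let $g$ be the reciprocal of the cycle length, $b_i=gB_i$ and $y_i=g(L_i-B_i)$. The constraints of (P) say that the durations form a timetable and that $B_i\le B_i^*$. The feasible set is convex because the perspective of a concave function is concave. ∎

**Proof of Theorem 3.** A posterior with mean $x$ is worth
$$\psi(x)=\varphi(\bar F(x))=\frac1{1-\rho\bar F(x)}-1 .$$

(1) If $\psi$ is convex, Jensen's inequality gives $v=v^F$. If the continuous function $\psi$ is not convex, there is an interval on which its midpoint value exceeds its average. Choose $\bar L$ beyond that interval. Pooling the interval shows that $v(I,\bar L)>v^F(I,\bar L)$ for all $I$. For $L>v(0,\bar L)$, equation (1) gives $B^*>B^F$.

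(2) We first solve the static problem on $\nu=I\delta_0+\mathrm{Leb}[0,\bar L]$. The pool $[0,c]$ has mean $m(c)=c^2/(2(I+c))$, with $m(0)=0$. Among submeasures of $\nu$ of a given mass, the lowest part has the smallest mean. So, for any $\theta\ge0$, the messages with posterior mean at most $\theta$ have total mass at most
$$I+\min\Big\{\bar L,\ \theta+\sqrt{\theta^2+2\theta I}\Big\}.\tag{A.1}$$
The cutoff equal to the minimum in (A.1) attains this bound. This settles constant patience.

Now let patience have a log-concave density $f$ and distribution function $F$. Then $f\circ F^{-1}$ is concave on $(0,1)$, and
$$-\psi'=\frac{\rho f}{(1-\rho+\rho F)^2}.$$
For $k>0$, the function $\rho f(F^{-1}(z))-k(1-\rho+\rho z)^2$ is concave in $z$. Thus the superlevel sets of $-\psi'$ are intervals. Consequently, $\psi$ is concave on some $[0,x_0]$ and convex on $[x_0,\infty)$.

Assume first that $\psi$ is continuously differentiable. Let $c_0=\min\{x_0,\bar L\}$, and let $c_1$ be the largest $c\le\bar L$ with $m(c)\le x_0$. For $c\in[c_0,c_1]$, let $T_c$ be the tangent to $\psi$ at $m(c)$. The difference $T_c-\psi$ is nonnegative on $[0,x_0]$ and concave on $[x_0,\infty)$. Hence $\max\{T_c,\psi\}$ is convex.

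The quantity $T_c(c)-\psi(c)$ is continuous in $c$ and nonnegative at $c_0$. It is nonpositive at $c_1$ if $c_1<\bar L$, because then $m(c_1)=x_0$. Choose $c$ to be a zero if one exists, and take $c=c_1=\bar L$ otherwise.

Then $T_c\ge\psi$ on $[0,c]$ and $T_c\le\psi$ on $(c,\bar L]$. This follows from the shape of $T_c-\psi$; if the zero is at $x_0$, note that $T_c$ is also tangent there. By Jensen's inequality, every static outcome has value at most $\int\max\{T_c,\psi\}\,d\nu$. The cutoff $c$ attains this value.

In general, approximate $-\psi'$ in $L^1$ by continuous unimodal functions. The resulting payoffs converge uniformly to $\psi$. The value of a cutoff is continuous in $c$, so a limit point of their optimal cutoffs is optimal for $\psi$.

Finally, the construction in Theorem 1 leaves deterministic kernels unchanged. Only the mixing case in the proof of Theorem 2 needs attention. There, the static value varies continuously as the cutoff moves from zero to its optimal level, so some cutoff has value exactly $L$. ∎

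**Proof of Corollary 1.** Write $B=\rho(L+x)$ and $I=L-B$, so that $I+x=(1-\rho)(L+x)$. By (A.1), the conditions $B\le L$ and $B\le v(I,\bar L)$ are equivalent to
$$B\le L,\qquad x\le\bar L,\qquad x\le\theta+\sqrt{\theta^2+2\theta I}.$$
For $x\ge0$, the last condition reads $x^2\le2(1-\rho)\theta(L+x)$, that is, $x\le\hat\theta(L)$. ∎

**Proof of Theorem 4.** If $u$ is concave and $\int u\,d\pi\ge0$, then the mean of $\pi$ is at most the customer's patience. So a posterior with mean $x$ is worth at most $\psi(x)=\varphi(\bar F(x))$.

Each nonempty set $\{\psi\ge k\}$ with $k>0$ is an interval $[0,\theta]$. By (A.1), the messages whose mean lies in it have mass at most
$$I+\min\{\bar L,\,2\theta+I\}\le2\big(I+\min\{\bar L,\theta\}\big).$$
Integrating over $k$ gives $v\le2v^F$. If $B^F=L$, there is nothing to prove. Otherwise,
$$B^*\le v(L-B^*,\bar L)\le v(L-B^F,\bar L)\le2B^F .$$
Theorem 2 extends the bound to cyclic schedules.

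For tightness, take two identical queues with utility $\theta-w$, $\rho<1/2$ and $1^\top\tau=2\theta(1-2\rho)/(1-\rho)$. With $L_i=2\theta\rho/(1-\rho)$, we have $\bar L_i=\hat\theta(L_i)=2\theta$. Corollary 1 gives total throughput $2\lambda$.

Under full disclosure, a visit with on duration $L$ serves at most $\lambda(L+\theta)$ customers. Total throughput is therefore at most $\lambda(1-\rho)/(1-2\rho)$. Let $\rho\to0$. ∎

## Appendix B. Proofs in Section 5

Intermediate schedules may contain idle time. It can be added to the next on period, which keeps every assignment feasible.

### B.1 Proof of Lemma 3

An equilibrium outcome assigns each joining customer to the time $t+W(t)$. The stated condition holds because her wait, or her expected wait, is at most $\theta$. We prove the converse in each regime.

*Full disclosure.* Let $Y(t)\in[S(t),S(t+\theta)]$ move with

- slope $0$ when $Y=S(t+\theta)$ and the queue is off at $t+\theta$;
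- slope $1$ when $Y=S(t)$ and the queue is on at $t$;
- slope $\rho$ otherwise.

These piecewise linear trajectories do not cross. The return map of $q=Y-S$ is thus a nondecreasing self-map of a compact interval, and it has a fixed point. Let nobody join in the first case and everybody join otherwise. Since $W<\theta$ exactly when $Y<S(t+\theta)$, this is an equilibrium outcome. Let $A$ be its cumulative joining work.

Let $A^*$ be the cumulative arriving work of an assignment with waits at most $\theta$. Put
$$Y^*(t)=\sup_{t'\le t}\{S(t')+A^*(t)-A^*(t')\}.$$
Then $S(t)\le Y^*(t)\le S(t+\theta)$, and $Y^*-A^*$ is nondecreasing.

We claim that $A-A^*-(Y-Y^*)^+$ is nondecreasing. Where $Y>Y^*$, we have $Y'=A'$, so its derivative is $(Y^*-A^*)'\ge0$. Elsewhere its derivative is $A'-(A^*)'$ almost everywhere. There, either $A'=\rho\ge(A^*)'$, or $Y=Y^*=S(t+\theta)$ and $(A^*)'\le(Y^*)'=Y'=0$. This proves the claim, so the equilibrium throughput is at least $m_i$.

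*Optimal disclosure.* Repeat the schedule for a long time $T$, and discard assigned pairs that cross either end. By part 2, we can restore $w_i\le\theta_im_i$ at a loss that vanishes as $T\to\infty$. Append a pause of length about $\varepsilon T$, made of visits with zero on duration.

Recommend joining with probability equal to the assignment's arrival density divided by $\lambda_i$. If customers obey, the queue never exceeds the mass waiting under the assignment. It is therefore empty at the end of the period, and the mean wait of joining customers is at most $\theta_i$. The advice to balk is sent throughout the pause, so its mean wait is at least of order $\varepsilon^2T$. Both recommendations are obeyed for large $T$.

*Part 2.* Rearrange the assignment in first-come-first-served order. This preserves the total wait and does not increase the maximum wait. The arrival time $t(z)$ and service time $t'(z)$ of the $z$-th unit are then nondecreasing, and $t(z)$ grows at rate at least $1/\lambda_i$. Move the arrival to $\beta t(z)+(1-\beta)t'(z)$, which grows at rate at least $\beta/\lambda_i$, and multiply the mass by $\beta$. ∎

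### B.2 Plans and Packings

Let $\varepsilon\le1/16$ be a power of two. The notation $O(\varepsilon)$ hides absolute constants, and "constant" means depending only on $\varepsilon$.

Let $\kappa_i$ be the power of two in $(\varepsilon\tau_i/8,\varepsilon\tau_i/4]$. If $\theta_i<\varepsilon^2\kappa_i$, raise $\theta_i$ to that value. By Lemma 3, this does not decrease $\mathrm{OPT}$. We undo the change at the end.

Let $h_i=\theta_i$ under full disclosure and $h_i=\theta_i/\varepsilon$ under optimal disclosure. Let $\Delta_i$ be the power of two in $(\varepsilon\theta_i/2,\varepsilon\theta_i]$, and put
$$\Lambda_i=16\kappa_i/\varepsilon^3,\qquad\Theta_i=\max\{\Lambda_i,\,2\Delta_i/\varepsilon^3\},\qquad Q=128/\varepsilon^9 .$$
The dyadic intervals of lengths $\Delta_i$ and $\Theta_i$ are the *cells* and *frames* of queue $i$. Call the queue *flexible* if $\Delta_i\ge\Lambda_i$ and *rigid* otherwise. We have $\Lambda_i\le Q\kappa_i$ and $\Theta_i\le Q\Delta_i$. Rigid queues also satisfy $\Theta_i\le Q\kappa_i$.

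Put $M_i=2\mu_i\tau_i/\varepsilon$. Split queue $i$ into $R_i$ *copies*, each with arrival rate $\lambda_i/R_i$. Here $R_i=1$ for a rigid queue and $R_i=\max\{1,\lfloor\varepsilon\lambda_i\Delta_i/M_i\rfloor\}$ for a flexible one.

A *plan* for queue $i$ is a nonempty list of at most $Q$ visits, whose lengths are multiples of $\kappa_i$ in $[\tau_i+\kappa_i,\Lambda_i]$.

- For a rigid queue, it fixes disjoint positions in a frame, with endpoints at multiples of $\kappa_i$.
- For a flexible queue, it fixes only the cell containing each visit, with total length at most $\Delta_i$ per cell.

Each queue has a constant number of plans, and a plan determines the on time in each cell.

An *execution* is the use of a plan by one copy in one frame. A *loading* of it assigns masses $\gamma_{jk}\ge0$ from arrival cell $j$ to service cell $k$ of that frame, where $1\le k-j\le(1+3\varepsilon)h_i/\Delta_i$. Cell $j$ supplies at most $\lambda_i\Delta_i/R_i$, and cell $k$ serves at most $\mu_i$ times its on time. The nominal wait is $(k-j)\Delta_i$. The *weight* of a loaded execution is $r_i\sum_{j,k}\gamma_{jk}$.

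For mass $m_i$ and total nominal wait $w_i$ per unit time, define the *score*
$$\sum_ir_i\min\{m_i,\ 2m_i-w_i/\theta_i\}.$$
Deleting executions lowers the score by at most twice their weight per unit time. Let $U(x)$ be the best score when each plan $P$ is executed $x_P$ times per unit time. Summing the loadings of each plan expresses $U(x)$ as a linear program whose constraints are jointly linear in $x$ and $\gamma$.

A *packing* is a set of executions, at most one per copy and frame, whose visits are placed disjointly as their plans require. Each visit to queue $i$ must have endpoints at multiples of $\kappa_i$ and no multiple of $\Lambda_i$ in its interior.

**Lemma 4.**

1. For every power of two $H_0\ge\max_i\Theta_i$, there is a loaded packing of some $[0,T)$, with $T$ a multiple of $H_0$, of score at least $(1-O(\varepsilon))\mathrm{OPT}$ and weight at most $2T\cdot\mathrm{OPT}$.
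2. In any loaded packing, the executions whose frames lie in an interval of length $H$ have weight at most $2H\cdot\mathrm{OPT}/\varepsilon$.
3. Suppose that a schedule executes plans with frequencies at least $x$. Allow the frames of each copy to be any disjoint intervals, and allow each cell to be lengthened by a factor of at most $1+\varepsilon$ while keeping its on time. Then the schedule has assignments that satisfy Lemma 3(1) and earn at least $(1-O(\varepsilon))U(x)$.

**Proof.** (3) Spread each $\gamma_{jk}$ uniformly over its arrival cell and over the on time of its service cell. Each wait is at most $(1+\varepsilon)(k-j+1)\Delta_i\le2h_i$. Now apply Lemma 3(2). Under full disclosure, $\beta=1-O(\varepsilon)$ suffices. Under optimal disclosure, take $\beta=(1+\varepsilon)^{-2}\min\{1,\theta_im_i/w_i\}$ and use $1/z\ge2-z$.

(2) Repeat the interval periodically. The waits are at most $2\theta_i/\varepsilon$, so Lemma 3(2) with $\beta=\varepsilon/2$ gives admissible assignments.

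(1) Start with assignments that satisfy Lemma 3(1) and earn at least $(1-\varepsilon)\mathrm{OPT}$. Call their masses $m_i^0$. Delete pairs with wait above $h_i$. By Markov's inequality, they have mass at most $\varepsilon m_i^0$.

In each on period of queue $i$, lay a uniformly shifted grid of spacing $\tau_i/\varepsilon$, and turn the time $\tau_i$ after each grid point into a switchover. Each unit of mass is lost with probability at most $\varepsilon$. All on durations are now at most $\tau_i/\varepsilon$.

Dilate time and mass by $1+\varepsilon$. Each visit gains spare time $\varepsilon\tau_i\ge4\kappa_i$ at its end. Translate all visits and assigned pairs of queue $i$ forward by $\kappa_i$, and choose the time origin uniformly in the period. Extend each on period backward by at most $\kappa_i$ and forward by between $\kappa_i$ and $2\kappa_i$, so that the visit's endpoints are multiples of $\kappa_i$. The visits remain disjoint and have lengths at most $2\tau_i/\varepsilon\le\varepsilon\Lambda_i$.

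Move every arrival one cell earlier. Delete pairs that cross a frame boundary, and visits with a multiple of $\Lambda_i$ in their interior. Since $\Theta_i\ge h_i/\varepsilon$, each unit is lost with probability $O(\varepsilon)$.

Restrict to $[0,T)$ for large $T$, and fix random choices that lose $O(\varepsilon)\mathrm{OPT}$ in reward. The remaining pairs have permitted lags, and $w_i\le(1+O(\varepsilon))\theta_im_i^0$. So the score and weight satisfy the claimed bounds.

It remains to divide each flexible queue among its copies. Within a frame, match arrivals to visits in first-come-first-served order. Go through the visits in time order, giving each to a copy that has served the least mass so far. Each visit serves at most $M_i$, so the copies' totals always differ by at most $M_i$.

The visits that draw on one arrival cell lie in a consecutive run of total mass at most $\lambda_i\Delta_i+2M_i$. Each copy therefore draws at most $\lambda_i\Delta_i/R_i+4M_i$ from that cell. If $R_i>1$, dividing all masses by $1+4\varepsilon$ restores the supply constraints.

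Finally, $\lambda_i\Delta_i/R_i\le2M_i/\varepsilon$, a frame has $2/\varepsilon^3$ cells, and every visit can serve at least $\mu_i\kappa_i$. Hence $64/\varepsilon^6$ visits can serve a copy's entire supply in a frame. Keeping at most that many per copy and cell preserves the loading and leaves at most $Q$ visits per execution. ∎

### B.3 The Linear Programs

Put $\eta=\varepsilon/Q$. Let $D$ be the least integer with $(1-\eta)^D\le\varepsilon^2$, and put $\delta=\varepsilon/(QD)$. Fix a power of two $\Gamma\ge(5Q/\delta^2)^2$.

Below, $\ell$ ranges over the visit lengths that occur in plans. Each has the form $k2^j$ with $k\le Q$, so
$$\sum_{\ell\le x}\ell\le2Qx.\tag{B.1}$$

A *template* is a rooted tree of depth at most $D$. Nodes at depth $D$ are *terminal*. Each node has a length $H$, and the root has length $H_0$. A nonterminal node also has a *block* length $H_b$, a *window* length $H_w$ and a *slot* length $H_s$. All lengths are powers of two, and
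$$1\le N:=H_w/H_s\le N^*,\qquad H_b=\Gamma4^NH_w\le H/\Gamma,\qquad H_s\ge\min_i\kappa_i/N^* .$$
The constants $N^*$ and $H_0/\max_i\Theta_i$ are fixed in B.4.

A *shape* of a window marks some of its $N$ slots as *open* and marks disjoint runs of the other slots as *placeholders*. There are at most $4^N$ shapes. A nonterminal node has a set of shapes that includes the blank one. It has one child of length $H_s$ for each open slot of each of its shapes.

At a nonterminal node, call the visits of queue $i$

- *long* if $\kappa_i\ge H_b$;
- *medium* if $H_s\le\kappa_i$ and $Q\kappa_i\le H_w$;
- *short* if $Q\kappa_i\le H_s/\Gamma$.

A queue whose visits are of one of these kinds is

- *upper* if $H_b\le\Theta_i/Q$ and $\Theta_i\le H/\Gamma$;
- *middle* if $H_s\le\Theta_i/Q$ and $\Theta_i\le H_w$.

Upper queues whose visits are not long are flexible, as are middle queues with short visits. Along any root-to-leaf path, a queue is upper or middle at most once.

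A *configuration* for a shape is a packing of one window by middle queues with medium visits that avoids the open slots and placeholders. A *located plan* for a shape is a plan of a middle queue with short visits, together with a frame in the window and, for each visit, an open slot in its cell.

The linear program of a template has nonnegative variables, all measured per unit of total time. Node $\alpha$ has a time share $z_\alpha$. For each $\ell\le H/\Gamma$, it has a share $b_{\alpha\ell}$ reserved for visits of length $\ell$ requested by its ancestors. We require $\sum_\ell b_{\alpha\ell}\le z_\alpha$, with $z=1$ and $b=0$ at the root.

Each nonterminal node has the following further variables and constraints. We omit the index $\alpha$.

**(a)** Plans of upper queues have frequencies, which total at most $R_iz/\Theta_i$ for queue $i$. Let $d_\ell$ be the time share of their visits of length $\ell$.

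**(b)** Each shape $\chi$ has a time share $y_\chi$, and
$$y:=\sum_\chi y_\chi=z-\sum_{\ell\ge H_b}(b_\ell+d_\ell)\ \ge\ (1-\eta)z .$$

**(c)** The configurations for $\chi$ have frequencies totaling $y_\chi/H_w$. For each queue $i$ and frame, the located plans for $\chi$ have frequencies totaling at most $R_iy_\chi/H_w$.

**(d)** The child $\alpha'$ belonging to an open slot of $\chi$ has $z_{\alpha'}=y_\chi H_s/H_w$. Its share $b_{\alpha'\ell}$ is the share that located plans request in that slot, plus a variable $e_{\alpha'\ell}$.

**(e)** If $\chi$ has $n_{\chi\ell}$ placeholders of length $\ell$, then for all $\ell<H_b$,
$$b_\ell+d_\ell\le\sum_\chi y_\chi\frac{n_{\chi\ell}\,\ell}{H_w}+\sum_{\text{children }\alpha'}e_{\alpha'\ell}.$$

The objective is $U(x)$, where $x_P$ is the total frequency of plan $P$ in (a) and (c), summed over all nodes.

A template has constant size, and each of its lengths has polynomially many possible values. A configuration has at most $N^*$ visits. Thus there are polynomially many programs, each of polynomial size.

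### B.4 Some Program Has Nearly Optimal Value

**Lemma 5.** For suitable constants, some template's program has value at least $(1-O(\varepsilon))\mathrm{OPT}$.

**Proof.** Put $J=\lceil QD/\varepsilon\rceil$. We use powers of two $\Gamma_0,\dots,\Gamma_D\ge\Gamma$, specified below, and take $H_0=\Gamma_0Q\max_i\Theta_i$. Start from the packing of Lemma 4(1). We build the template from the root downward, deleting executions as we go.

Each node represents a set of dyadic intervals of its length $H$, and the root represents all such intervals in $[0,T)$. At depth $d$ we maintain the following invariant. Every surviving visit that meets the interior of one of the node's intervals lies inside that interval, and its queue satisfies
$$Q\kappa_i\le H/\Gamma_d,\qquad\text{and either}\quad\Theta_i\le H/\Gamma_d\quad\text{or}\quad\Theta_i/Q\ge H.\tag{B.2}$$
Call the queue *outer* in the last case. The invariant holds at the root, where no queue is outer.

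*Choosing the scales.* At a node of depth $d<D$, let $s$ be the largest power of two such that visits of length at least $s$ fill at least a fraction $\eta$ of the node's intervals. If there is none, put $s=\min_i\kappa_i$. In both cases $\min_i\kappa_i\le s\le H/\Gamma_d$, because each nonroot node contains a visit when it is created.

Choose $H_s$ from the $J$ candidates $s/(Q\Gamma_{d+1}^j)$, $0\le j<J$. Then define $A_0=s$ and $A_{j+1}=\Gamma4^{A_j/H_s}A_j$, and choose $(H_w,H_b)$ from the $J$ candidates $(A_j,A_{j+1})$, $0\le j<J$.

For all these choices, $H_b/H_s$ is at most a power of two $N_d$ that depends only on $\varepsilon$ and $\Gamma_{d+1}$. Set $\Gamma_D=\Gamma$, $\Gamma_d=\Gamma N_d$ and $N^*=\max_dN_d$. The template inequalities then hold.

Delete each execution that has a visit in this node and for which $[\kappa_i,Q\kappa_i]$ or $[\Theta_i/Q,\Theta_i]$ meets one of the open ranges
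$$(H_s/\Gamma_{d+1},\,H_s)\qquad\text{or}\qquad(H_w,\,H_b).$$
Each of these two intervals meets at most two candidate ranges in each family. We can therefore choose the candidates so as to delete at most a fraction $8/J$ of the weight of the executions that visit the node. An execution visits at most $Q$ nodes per depth. Over the whole tree, we delete at most a fraction $8QD/J\le8\varepsilon$ of the weight.

*Defining the children.* Every remaining visit in the node is long, medium or short. Long visits are unions of blocks. They fill less than a fraction $\eta$ of the node, since $H_b\ge2s$. A medium visit is a union of slots in one window, and a short visit lies in one slot.

Give a shape to each window not covered by a long visit. Its open slots are those containing a short visit. Its placeholders are the medium visits of outer and upper queues. A child represents one open slot position in all windows of one shape. The deletions ensure (B.2) for the children.

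Visits of length at least $s$ have $\kappa_i\ge s/Q\ge H_s$. They therefore cover whole slots, and none of these slots is open. If $s$ was set by default, there are no open slots at all. So the children occupy at most a fraction $1-\eta$ of the node's time.

Terminal nodes thus occupy at most a fraction $\varepsilon^2$ of all time. Delete the executions whose frames lie inside their intervals. By Lemma 4(2), this removes weight at most $2\varepsilon T\cdot\mathrm{OPT}$.

*Reading off a solution.* Follow any visit of a surviving execution down the tree. Its queue is upper or middle at exactly one node, and its frame lies inside an interval of that node. Give each variable its empirical value in the final packing, as follows.

- The share $b_{\alpha\ell}$ counts visits of queues that are outer at $\alpha$.
- The share $e_{\alpha'\ell}$ counts visits in $\alpha'$ of queues that are outer or upper at its parent.
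- Windows vacated by long visits that were deleted later receive the blank shape.

Constraints (a)–(d) hold by construction. Constraint (e) holds because every medium visit of an outer or upper queue occupies a placeholder, and every short one is counted in some $e_{\alpha'\ell}$. The deletions lowered the score by $O(\varepsilon)\mathrm{OPT}$. ∎

### B.5 Rounding

**Lemma 6.** From any feasible solution with plan frequencies $x$, one can sample a finite schedule of the kind allowed in Lemma 4(3). It has length at most $(1+\varepsilon)H_0$ and executes each plan $P$ at least $(1-O(\varepsilon))H_0x_P$ times in expectation.

**Proof.** A *request* is a visit of a flexible queue that still needs a position. Some requests will be declared *overflow* of an interval. At the end, we lengthen that interval and put them at its left end. Space reserved for a cancelled execution is left idle.

*A trimming rule.* Suppose that an interval of length $Z$ receives requests from independent sources, each sending at most $Q$ requests of length at most $Z/\Gamma$. Let $X_\ell$ be the total length of the requests of length $\ell$. Suppose that $\mathbb EX_\ell\le k_\ell$ and $\sum_\ell k_\ell\le Z$. Then $\operatorname{Var}X_\ell\le Q\ell k_\ell$, so Cauchy–Schwarz and (B.1) give
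$$\mathbb E\sum_\ell(X_\ell-k_\ell)^+\le\sum_\ell\sqrt{Q\ell k_\ell}\le QZ\sqrt{2/\Gamma}.$$

Remove requests until $X_\ell\le k_\ell$ for all $\ell$. Indivisibility adds at most $2QZ/\Gamma$ to the removed length, and any one source contributes at most $QZ/\Gamma$. Conditional on any one source, the expected removed length is therefore at most $5QZ/\sqrt\Gamma\le\delta^2Z$.

If at most $\delta Z$ is removed, declare it overflow. Otherwise, cancel all executions that sent these requests. Conditional on any one source, cancellation has probability at most $\delta$.

*The recursion.* We process an interval of a node with $z>0$, given inherited requests of total length at most $Hb_\ell/z$ for each $\ell$. At a terminal node, they fit consecutively. At any other node, we take four steps.

**Step 1: upper queues.** Place the inherited requests of length at least $H_b$ consecutively at the start, and round this initial segment up to whole blocks. Its length is at most $\eta H+H_b$.

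Each copy of each upper queue independently shifts its frame grid by a uniform multiple of $H_b$ in $[0,\Theta_i)$. In each complete frame after the initial segment, it independently draws a plan or does nothing. A plan's probability is its frequency in (a) times $\Theta_i/(R_iz)$. Each copy has at least $(1-\eta-3\delta)H/\Theta_i$ such frames.

Place long visits as the plan prescribes, starting from the left end of each cell for a flexible queue. They cover whole blocks. By (b), a given block is covered with probability at most $\eta$.

Cancel an execution if one of its long visits meets a visit of another copy that is at least as long. Such a visit must cover the first or last block of the given one. Thus the conditional probability of cancellation is at most $2Q\eta$, and the surviving long visits are disjoint.

If the sampled long visits have total length above $H\sum_{\ell\ge H_b}d_\ell/z+\delta H$, cancel them all and release their blocks. Given the shifts, this length is a sum of independent terms, each at most $H/\Gamma$. By Chebyshev's inequality, the event has probability at most $\delta$, even conditional on one execution.

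Call the uncovered blocks after the initial segment *free*. Their total length is always at least
$$Hy/z-2\delta H\ge(1-4\delta)Hy/z .$$

**Step 2: requests in blocks.** Give each free block up to $\lfloor H_bb_\ell/(y\ell)\rfloor$ of the remaining inherited requests of length $\ell$. By (e), these lengths are at most $H_w$. By (B.1), the leftover has length at most $5\delta H$. Declare it overflow of the interval.

Send each sampled visit that is not long, as a request, to the first block of its cell. Cancel its execution if that block is not free. This has conditional probability at most $Q\eta$.

Because the shifts are uniform, the expected length of these new requests in a block is at most $H_bd_\ell/z$ for each $\ell$. Apply the trimming rule to the requests as sampled, with copies as sources and $k_\ell=H_bd_\ell/y$. Constraints (d) and (e) give $\sum_\ell k_\ell\le H_b$. Each free block now holds requests of total length at most $H_b(b_\ell+d_\ell)/y$ for each $\ell$.

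**Step 3: windows.** In each free block, create a number of windows of shape $\chi$ obtained by rounding
$$(1-\delta)\frac{H_b\,y_\chi}{H_w\,y}$$
randomly up or down, preserving its mean. The windows fit because $4^NH_w\le\delta H_b$.

Put the block's requests into placeholders of the right length and into open slots. A slot of child $\alpha'$ accepts total length at most $H_se_{\alpha'\ell}/z_{\alpha'}$ for each $\ell$. By (e), all requests would fit if there were no factor $1-\delta$ and no rounding. Each window accepts at most $H_w$ in total, so the leftover is at most
$$\delta H_b+4^NH_w+2QH_b/\Gamma\le3\delta H_b .$$
Declare it overflow of the block.

**Step 4: middle queues.** In a window of shape $\chi$, draw a configuration with probability equal to its frequency times $H_w/y_\chi$. For middle queues with short visits, each copy independently draws at most one located plan per frame. Its probability is its frequency times $H_w/(R_iy_\chi)$.

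In each open slot, trim these new requests to their expectations. By (d), the slot then holds requests of total length at most $H_sb_{\alpha'\ell}/z_{\alpha'}$ for each $\ell$. Process it recursively.

*Verification.* Inherited requests never cause a cancellation. An execution is therefore at risk only at the node that samples it, where it is cancelled with probability $O(Q\eta+Q\delta)=O(\varepsilon)$. Steps 1 and 3 produce, in expectation, at least a fraction $1-5\delta$ of the prescribed number of windows of each shape. Over $D$ levels, this loses a further fraction $O(D\delta)=O(\varepsilon)$. This proves the bound on expected executions.

Insert the overflow, placing that of larger intervals first when left endpoints coincide. No insertion cuts a visit, and every request stays in its cell. Each level adds at most $5\delta H$ per interval, $4\delta H_b$ per block and $\delta H_s$ per slot.

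The cells of an upper queue are unions of blocks, and its frames exclude the overflow of the enclosing interval. The cells of a middle queue are unions of slots, and its frames exclude the overflow of the enclosing block. Hence every cell, and the whole schedule, is lengthened by a factor of at most $1+10D\delta\le1+\varepsilon$.

Finally, each copy has disjoint frames, because its queue is sampled at most once along any path of the tree. ∎

**Proof of Theorem 5.** Solve all the programs, and let $U^*$ be the best value. Lemma 5 gives $U^*\ge(1-O(\varepsilon))\mathrm{OPT}$. Concatenate independent samples from Lemma 6. By the strong law of large numbers and Lemma 4(3), the resulting schedules almost surely have admissible assignments that earn at least $(1-O(\varepsilon))U^*-o(1)$.

Consider a queue whose patience was raised in B.2. Its assigned waits are at most $2h_i\le2\varepsilon\kappa_i$, and its on durations are at least $\kappa_i$. Its assigned mass is therefore at most $(1+2\varepsilon)\lambda_i$ times its on time. Replace this assignment by serving, with zero wait, everyone who arrives during an on period. This loses at most a factor $1+2\varepsilon$ and is admissible for the original patience.

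The constructions in B.1 now give equilibrium outcomes of the original instance with reward at least $(1-C\varepsilon)U^*-o(1)$, for an absolute constant $C$. Return $R=(1-C\varepsilon)U^*$. These outcomes show that $R\le\mathrm{OPT}$, and rescaling $\varepsilon$ completes the proof. ∎
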